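\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\SDP}{\mathrm{SDP}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Ent}{Ent}

\title{Edge Dropout Removes the Spurious Local Maxima of Bayesian Network Policies in Pairwise Cooperative Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cooperating agents can be trained with action dependencies, encoded by a Bayesian network (BN), and then deployed without them. This has been observed to beat independent training, but the known global guarantees require a dense network or a game that nearly decomposes. We show that a constant number of \emph{unreliable} dependencies helps on every coordination graph. In two-action games with pairwise interactions, let each agent observe a few hub agents through edges that are dropped at random, and use a sign-symmetric tabular softmax policy with an entropy bonus. We prove that every second-order stationary point is then nearly globally optimal in this policy class. Deleting all edges and freezing the missing inputs yields a product policy with approximation ratio $0.878-\epsilon$ for agree/disagree interactions, which is optimal under the Unique Games Conjecture, and $0.796-\epsilon$ for arbitrary ones. This gives a polynomial-time actor-critic method for pairwise Markov games. In contrast, reliable hub edges leave local maxima of ratio $1/2+\epsilon$, and independent policy gradient can stay at ratio $1/2+\epsilon$ under every entropy schedule.
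\end{abstract}

\section{Introduction}

Most methods for cooperative multi-agent reinforcement learning (MARL) optimize \emph{product policies}, in which agents choose their actions independently. Under full observability this class contains an optimal policy, but gradient ascent within it may stop at a poor Nash policy. \citet{cz23} proposed BN joint policies, in which each agent also sees the actions of its parents in a directed acyclic graph (DAG). Their practical algorithm samples the DAG at random, pads absent parents with zeros, and can anneal the DAG until it is empty. They report that a sampled DAG can outperform the complete one, and that the product policy left after annealing outperforms a product policy trained from scratch. Their theory concerns fixed DAGs and covers neither observation.

This leaves a basic question. Can a few dependencies per agent, used only during training, provably lead to better decentralized policies in polynomial time, whatever the interaction graph? Exact optimization is NP-hard even for one-shot pairwise games. The most one can hope for is therefore the best approximation ratio available to any efficient algorithm.

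Our first contribution is a landscape theorem for two-action pairwise games. We study a BN in which a constant number of hub agents are observed through edges that are present with small probability. The objective is the expected team payoff plus an entropy bonus. We prove that all its second-order stationary points are nearly globally optimal. Although the logit tables range over all odd functions, stationarity forces them to be nearly linear in the hub actions and to spread their weight over many hubs. Consequently, \emph{training implicitly solves the Goemans--Williamson semidefinite program (SDP), and removing the edges performs hyperplane rounding}. The algorithm itself contains neither a relaxation nor a norm constraint.

Our second contribution is a polynomial-time actor-critic method that returns a product policy for a pairwise Markov game. For agree/disagree interactions its guarantee is optimal under the Unique Games Conjecture. Our third is a separation. Without edges, or with the same edges made reliable, the learner can end up with essentially the value of uniformly random play.

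Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:prelim} defines the games. Section~\ref{sec:policy} introduces the policy class, and Section~\ref{sec:main} states the landscape and convergence results. Section~\ref{sec:alg} gives the actor-critic method, Section~\ref{sec:base} gives the lower bounds, and Section~\ref{sec:concl} concludes. All proofs are in the appendix.

\section{Related Work}\label{sec:related}

\paragraph{Convergence of policy gradient in cooperative games.}
For product policies, the known guarantees are convergence to Nash policies \citep{leonardos22,czd22} and price-of-anarchy bounds under additional assumptions on the game \citep{czd22}. For BN policies on a fixed DAG, \citet{cz23} prove convergence to a Nash policy, and to an optimal one for the complete DAG, under convergence and coverage assumptions. \citet{npg26} give rates for natural policy gradient with the same two conclusions.

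\paragraph{Policy correlations in MARL.}
\citet{ye22} train a fully autoregressive policy and distill it into a product policy. \citet{ding25} obtain global optimality by policy iteration when the parents of agent $i$ are the neighbors of $\{i,\dots,N\}$ in the coordination graph. On expanders this requires in-degree linear in $N$. \citet{subteams26} prove near-optimality for fully correlated subteams under a decomposability condition on the environment. To our knowledge, ours is the first global guarantee for bounded in-degree that holds on every coordination graph and improves on independent learning. Dropping messages at random was proposed as a training heuristic by \citet{kim19}, and \citet{mianjy18} analyze the dropout landscape of shallow linear networks.

\paragraph{Semidefinite programming and local search.}
Our ratios are not new as approximation results. They are due to \citet{gw95}, and the softened rounding that appears below is the outward rotation of \citet{zwick99}. Explicit low-rank factorizations of the SDP have benign landscapes \citep{bm03,bvb16,mei17}, and Lemma~\ref{lem:second} adapts the idea of \citet{mei17} of averaging the Hessian over directions. Learning methods have been built around the SDP \citep{yau24} or used to round its solution \citep{maliakal25,tsikouras25}. \citet{caramanis23} obtain benign policy gradient landscapes with exponential families, which are in general hard to sample. What is new here is that both the SDP and its rounding arise from the true value of a sparse BN policy.

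\section{Preliminaries}\label{sec:prelim}

\paragraph{Pairwise cooperative Markov game.}
There are $N$ agents, a finite state space $\mathcal S$ observed by all of them, and a discount factor $\gamma\in[0,1)$. Agent $i$ chooses $a^i\in\{-1,1\}$. At state $s$, a set $e$ of at most two agents is drawn with probability $q_e(s)$, and its actions $a^e$ determine the reward and the transition:
\[
r(s,a)=\sum_e q_e(s)\,r_e(s,a^e),\qquad P(s'|s,a)=\sum_e q_e(s)\,P_e(s'|s,a^e).
\]
Here $r_e\in[0,1]$ and each $P_e$ is a transition kernel. The interacting pairs may form any graph, and the graph may change with the state. A \emph{parity term} depends on $a^e$ only through $\prod_{i\in e}a^i$, and a \emph{parity game} has only such terms. We write $V_\pi$ and $Q_\pi$ for the value functions of $\pi$, and $V^*$ for the optimal value. Set
\[
\alpha_*=\min_{0<u\le\pi}\frac{2u}{\pi(1-\cos u)}=0.878\ldots\ \text{ for parity games},\qquad \alpha_*=0.796\ \text{ otherwise}.
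\]

\begin{definition}[$\alpha$-optimal value]
Let $Q^V_e(s,a^e)=r_e(s,a^e)+\gamma\sum_{s'}P_e(s'|s,a^e)V(s')$. For $\alpha\in[0,1]$, let $V^*_\alpha$ be the fixed point of the monotone $\gamma$-contraction
\[
\mathcal T_\alpha V(s)=\alpha\max_a\sum_eq_e(s)Q_e^V(s,a^e)+(1-\alpha)\sum_eq_e(s)\min_{a^e}Q_e^V(s,a^e).
\]
\end{definition}

This is the value of an optimal centralized controller that is overruled by an adversary with probability $1-\alpha$ at each step. We have $V_1^*=V^*$. If transitions do not depend on actions, then $V^*_\alpha\ge\alpha V^*$.

\paragraph{Pairwise payoffs.}
Each $Q_\pi(s,\cdot)$ is a sum $f=\sum_ef_e(a^e)$, and so has an expansion
\[
f(a)=f_0+\sum_iw_ia^i+\sum_{i<j}w_{ij}a^ia^j,\qquad \|f\|:=\sum_i|w_i|+\sum_{i<j}|w_{ij}|.
\]
With $w_{ji}=w_{ij}$, the \emph{load} of agent $i$ is $|w_i|+\sum_{j\ne i}|w_{ij}|$. Sections~\ref{sec:policy} and~\ref{sec:main} treat a single payoff $f$ of this form.

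\section{Bayesian Network Joint Policy with Edge Dropout}\label{sec:policy}

Fix an integer $K\ge1$ and an edge probability $\rho\in(0,1]$. We reserve the $K+2$ agents of smallest load: $K$ \emph{hubs}, a \emph{coin} and an \emph{anchor}. The others are \emph{followers}. The terms involving reserved agents carry a fraction $\varsigma\le2(K+2)/N$ of $\|f\|$. For a small team one may add $K+2$ payoff-irrelevant agents, which makes $\varsigma=0$. Give the anchor the index $0$, and let $I$ consist of the anchor and the followers.

The hubs and the coin have no parents and play uniformly. Let $z\in\{\pm1\}^K$ be the hub actions. At each play, each edge from a hub $l$ to an agent $i\in I$ is present independently with probability $\rho$. Agent $i$ receives the zero-padded input $y^i\in\{0,\pm1\}^K$, where $y^i_l=z_l$ if the edge is present and $y_l^i=0$ otherwise. Denote the law of $y^i$ by $\nu_\rho$. In addition, the coin is a permanent parent of the anchor, and both are permanent parents of each follower. With $\omega^i$ the product of the actions of its permanent parents, agent $i\in I$ uses the tabular softmax policy
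\begin{equation}\label{eq:policy}
\pi^i(a^i\mid y^i,\omega^i)\propto\exp\big(a^i\omega^i\theta_i(y^i)\big),\qquad\theta_i(-y)=-\theta_i(y).
\end{equation}
Oddness prevents an agent from committing to one action regardless of its input. The permanent edges let the policy account for the terms $w_ia^i$ despite this symmetry. Every in-degree is at most $K+2$.

Let $W$ be the symmetric matrix on $I$ with zero diagonal, $W_{ij}=w_{ij}$ for followers $i\neq j$, and $W_{0j}=w_j$. Put
\[
\Lambda=\sum_{i<j}|W_{ij}|\le\|f\|,\qquad M=\frac{W}{4\Lambda},\qquad p_i=\sum_j|M_{ij}|+\frac1{2|I|}.
\]
Then $\sum_{i,j}|M_{ij}|=1/2$ and $\sum_ip_i=1$. If $\Lambda=0$, we skip training and return the uniform policy. Otherwise the objective is the rescaled payoff plus a load-weighted entropy bonus:
\begin{equation}\label{eq:J}
J(\theta)=\Phi(\theta)+\tau\sum_{i\in I}p_i\,\E\Ent\big(\pi^i(\cdot\mid y^i,\omega^i)\big),\qquad \Phi(\theta)=\frac{\E_{\pi_\theta}f-f_0}{4\Lambda\rho}.
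\end{equation}

Expectations of functions of $y$ are taken under $\nu_\rho$. Put $\xi=y/\sqrt\rho$ and $\xi_S=\prod_{l\in S}\xi_l$. The functions $\xi_S$ are orthonormal. For odd functions $m,m'$, define
\[
Um=\sum_{|S|\text{ odd}}\rho^{|S|-1}\E[m\xi_S]\,\xi_S,\qquad B(m,m')=\E[m'\,Um].
\]
Finally, let $m_i=\tanh\theta_i$, $\psi_i=\sech^2\theta_i$ and $H_i=p_i^{-1}\sum_jM_{ij}Um_j$.

\begin{lemma}[Value and policy gradient form, proof in Appendix~\ref{app:form}]\label{lem:form}
We have $\Phi=\frac12\sum_{i,j}M_{ij}B(m_i,m_j)$ and $|H_i|\le1/\rho$. For any odd functions $g=(g_i)_{i\in I}$,
\begin{align}
DJ[g]&=\sum_ip_i\E\big[\psi_i(H_i-\tau\theta_i)g_i\big],\label{eq:grad}\\
D^2J[g,g]&=\sum_{i,j}M_{ij}B(\psi_ig_i,\psi_jg_j)-\sum_ip_i\E\big[\big(\tau+2m_i(H_i-\tau\theta_i)\big)\psi_ig_i^2\big].\label{eq:hess}
\end{align}
\end{lemma}

After training, we delete all edges and replace the missing inputs by constants.

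\begin{definition}[Pruned policy]\label{def:prune}
Given a \emph{padding} $(y,x_0)\in\{0,\pm1\}^K\times\{\pm1\}$, every follower plays \eqref{eq:policy} with $y^i=y$ and $\omega^i=x_0$, and the reserved agents play uniformly. More generally, in the \emph{$\lambda$-pruned} policy, $\lambda\in[\rho,1]$, each follower forms $y^i$ by privately keeping each coordinate of $y$ with probability $\lambda$ and zeroing it otherwise.
\end{definition}

These are product policies, and there are only $2\cdot3^K$ paddings. A \emph{random padding} has $y\sim\nu_{\rho/\lambda}$ and a sign $x_0$ of mean $m_0(y^0)$, where $y^0$ is formed from $y$ in the same way. We write $\E_\lambda$ for expectation under the $\lambda$-pruned policy with a random padding, and $x_j=x_0a^j$ for followers $j$. Then
\begin{equation}\label{eq:pruned}
\E_\lambda f=f_0+2\Lambda\sum_{i,j}M_{ij}\E_\lambda[x_ix_j],\qquad \E_\lambda[x_ix_j]=\E_\lambda[m_i(y^i)m_j(y^j)]\quad(i\ne j).
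\end{equation}

\section{Convergence of the Tabular Softmax BN Policy Gradient under Edge Dropout}\label{sec:main}

\begin{definition}[Stable policy]
A parameter $\theta$ is \emph{$\delta$-stable} if $|H_i-\tau\theta_i|\le\delta$ pointwise for all $i$, and $D^2J[g,g]\le\delta\sum_ip_i\E g_i^2$ for all odd $g$.
\end{definition}

For $\rho<1$, every second-order stationary point of $J$, and so every local maximum, is $0$-stable. For the analysis only, let
\[
\SDP=\max\Big\{\sum_{i,j}M_{ij}\ip{v_i}{v_j}:\ \|v_i\|\le1\text{ for all }i\in I\Big\}\in[0,1/2],
\]
where the vectors may have any dimension. Throughout, $C$ and $O(\cdot)$ denote absolute constants.

\begin{theorem}[No spurious local maxima, proof in Appendix~\ref{app:main}]\label{thm:main}
Suppose that
\begin{equation}\label{eq:params}
0<\tau\le\tfrac12,\qquad \zeta:=\delta+\rho+(\rho K)^{-1/2}\le\tau^{10}.
\end{equation}
For every pairwise payoff and every $\delta$-stable $\theta$, the following hold.
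\begin{enumerate}
\item[(a)] $\Phi(\theta)\ge\sup_{\theta'}\Phi(\theta')-C\tau$.
\item[(b)] There are random unit vectors $(v_i)_{i\in I}$ with $\E\sum_{i,j}M_{ij}\ip{v_i}{v_j}\ge\SDP-C\tau$ such that, for all $\lambda\in[\rho,1]$,
\[
\sum_{i,j}|M_{ij}|\,\Big|\E_\lambda[x_ix_j]-\frac2\pi\E\arcsin\big(\lambda\ip{v_i}{v_j}\big)\Big|\le C\tau.
\]
\end{enumerate}
\end{theorem}

Condition \eqref{eq:params} involves neither $N$ nor the game. It holds for $\delta=\rho=\tau^{10}/3$ and $K=\lceil27\tau^{-30}\rceil$.

The proof sets two inequalities against each other. The second-order condition says that the team cannot gain when all agents lean slightly on one more hub. This bounds $M$ above by a diagonal matrix of inverse sensitivities, which is a dual certificate for the SDP. In the other direction, dropout makes the characteristic function of every linear logit nonnegative, so an agent's response to a hub never exceeds its linearization. The two bounds are compatible only if both are almost tight. Tightness means that no small group of hubs dominates a typical logit. The logits are then nearly Gaussian, which gives the arcsine law.

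\begin{corollary}[Value after pruning, proof in Appendix~\ref{app:cons}]\label{cor:ratio}
Let $f=\sum_ef_e$ and $\underline f=\sum_e\min f_e$. Under \eqref{eq:params}, the best pruned policy of any $\delta$-stable $\theta$ has expected payoff at least
\[
\underline f+\big(\alpha_*-C(\tau+\varsigma)\big)\big(\max f-\underline f\big).
\]
\end{corollary}

\subsection{Convergence of the Policy Gradient Dynamics}

The parameter vector has one entry for each $i\in I$ and each pair $\{y,-y\}$ with $y\ne0$.

\begin{theorem}[Convergence to a stable policy, proof in Appendix~\ref{app:conv}]\label{thm:conv}
Fix $K$ and $\tau,\rho,\delta\in(0,1)$.
\begin{enumerate}
\item[(a)] If $0<\eta\le\rho/C$ and $\theta^0$ has a density, then $\theta^{t+1}=\theta^t+\eta\nabla J(\theta^t)$ converges almost surely to a $0$-stable point.
\item[(b)] Add to $J$ the penalty on very large logits given in Appendix~\ref{app:conv}. Then perturbed gradient ascent \citep{jin17} from $\theta=0$ returns a $\delta$-stable point with probability at least $1-\varpi$, within $C'N^4\log^4(2N/\varpi)$ steps of cost $C'N^2$ each. Here $C'$ depends only on $K,\tau,\rho,\delta$.
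\end{enumerate}
\end{theorem}

\section{Actor-Critic Algorithm}\label{sec:alg}

Start from the uniform policy $\pi_0$. Round $k$ has three steps.
\begin{enumerate}
\item \emph{Critic.} Compute $Q_{\pi_k}$. Since $\pi_k$ is a product policy, this requires only pairwise expectations and a linear system of size $|\mathcal S|$.
\item \emph{Actor.} At each state $s$, train the policy \eqref{eq:policy} on $f=Q_{\pi_k}(s,\cdot)$ as in Theorem~\ref{thm:conv}(b). The loads depend on $s$, so the DAG is context-aware.
\item \emph{Pruning.} Let $\pi_{k+1}(\cdot|s)$ maximize $\E f$ among the pruned policies and $\pi_k(\cdot|s)$.
\end{enumerate}

\begin{theorem}[Global guarantee for the decentralized policy, proof in Appendix~\ref{app:cons}]\label{thm:markov}
For every $\epsilon\in(0,1/2)$ there are $K,\tau,\rho,\delta,N_0$, depending only on $\epsilon$, with the following property. In every pairwise Markov game with $N\ge N_0$ agents, or with $K+2$ payoff-irrelevant agents, $k$ rounds take $\mathrm{poly}(N,|\mathcal S|,k)$ arithmetic operations. With probability at least $0.99$ they return a product policy satisfying
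\[
V_{\pi_k}(s)\ge V^*_{\alpha_*-\epsilon}(s)-\frac{\gamma^k}{1-\gamma}\qquad\text{for all }s.
\]
\end{theorem}

Single-state parity games include weighted Max-Cut. Hence any fixed improvement of $\alpha_*$ for parity games is NP-hard under the Unique Games Conjecture \citep{kkmo07,moo10}, a proof of which has been announced \citep{openai26}. The pairwise structure is also needed. With parities of three actions, it is NP-hard to beat the ratio $1/2$ of uniform play by a constant \citep{hastad01}.

In one-shot games, the method extends to private observations and to larger action sets.

\begin{corollary}[Private observations and more actions, proof in Appendix~\ref{app:cons}]\label{cor:ext}
Consider a one-shot game with $K+2$ added payoff-irrelevant agents, and assume \eqref{eq:params}.
\begin{enumerate}
\item[(a)] Let agents receive finite, arbitrarily correlated private observations. Suppose that for each joint observation the reward is a sum of nonnegative pairwise terms in binary actions. With one table per agent and observation, every $\delta$-stable point has a pruned policy worth at least $\alpha_*-C\tau$ times the best decentralized value.
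\item[(b)] Let each agent have $A$ actions and let $f=\sum_ef_e$ be pairwise. Let $f_0$ be the value of uniform play, $\Delta=\max f-f_0$, and $\Omega=\sum_e(\max f_e-\min f_e)>0$. Let each agent privately draw two independent uniform actions and choose between them, with one table per ordered pair. Then every $\delta$-stable point has a $\lambda$-pruned policy, with $\lambda$ a multiple of $\rho$, worth at least
\[
f_0+\Big(\frac{(\Delta/\Omega)^{3/2}}{4A^3}-C\tau\Big)\Omega.
\]
\end{enumerate}
\end{corollary}

Part (b) gives an advantage over uniform play that does not deteriorate with $N$. It is not optimal, as explicit SDP algorithms have a better dependence on $\Delta/\Omega$ \citep{cw04,hastad08}.

\section{Comparison with Baselines}\label{sec:base}

The first baseline is the product policy $\pi^i(a^i)\propto\exp(a^i\theta_i)$. In a parity game with nonnegative terms, uniform play already earns half of the optimum.

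\begin{theorem}[Independent training, proof in Appendix~\ref{app:lower}]\label{thm:lower}
For every $\epsilon>0$ there are arbitrarily large one-shot parity games $f$, with nonnegative terms, that have the following property. Draw the initial logits independently from any one law symmetric about $0$. Run gradient ascent on $\E f+\tau_t\sum_i\Ent(\pi^i)$ with any, possibly adaptive, temperatures $\tau_t\ge0$ and stepsizes $0\le\eta_t\le1/(1+\tau_t)$. With probability at least $1-\epsilon$, every iterate and its greedy version have value at most $(1/2+\epsilon)\max f$.
\end{theorem}

The theorem concerns schedules shared by all agents. The next result shows that neither the weights $p_i$ nor the hubs alone account for Theorem~\ref{thm:main}.

\begin{proposition}[Reliable edges, proof in Appendix~\ref{app:lower}]\label{prop:reliable}
Let $\rho=1$. For every $K$ and $\epsilon>0$ there is a parity payoff with nonnegative terms such that, for all small $\tau>0$, $J$ has a local maximum with $\Phi\le\sup\Phi-1/4+\epsilon$. All its pruned policies have value at most $(1/2+\epsilon)\max f$.
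\end{proposition}

\section{Conclusion}\label{sec:concl}

A bounded number of unreliable dependencies, used only in training, raises the worst-case ratio of policy gradient in parity games from $1/2$ to the Goemans--Williamson constant. This gives a provable reason to train with a random sparse DAG and then remove it. The scheme is an idealization of that of \citet{cz23}. It uses exact gradients, odd logits and a fixed edge probability, and it prunes in one step with a selected padding. The tables have $3^K$ entries with $K=\mathrm{poly}(1/\epsilon)$, so the constants are far from practical. We leave open moderate edge probabilities and the optimal ratios beyond parity games.

\appendix

\section{Proofs of Lemma~\ref{lem:form} and Theorem~\ref{thm:main}}

\subsection{Value and gradient}\label{app:form}

\begin{proof}[Proof of Lemma~\ref{lem:form}]
Let $z_{\rm c}$ be the coin's action and put $x_i=a^i\omega^i$ for $i\in I$. Given $z$, the $x_i$ are independent of each other and of $z_{\rm c}$, with means $\E[m_i(y^i)|z]$. The anchor plays $z_{\rm c}x_0$ and follower $j$ plays $x_0x_j$. The joint law is invariant under $z_{\rm c}\mapsto-z_{\rm c}$ and, by oddness, under $(z,x)\mapsto(-z,-x)$.

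A product of two distinct hub actions has mean zero. The other monomials of $f$ that involve a reserved agent are
\[
z_l,\quad z_{\rm c},\quad z_{\rm c}z_l,\quad z_{\rm c}x_0,\quad z_{\rm c}x_0z_l,\quad x_0,\quad z_{\rm c}x_j,\quad z_{\rm c}x_0x_j,\quad z_lx_0x_j.
\]
Each changes sign under one of the two symmetries. Hence $\E f=f_0+\frac12\sum_{i,j}W_{ij}\E[x_ix_j]$.

Write $z_S=\prod_{l\in S}z_l$. Since $\E[z_S|y]=\rho^{|S|/2}\xi_S$, we have
\[
\E[m(y)|z]=\sum_S\rho^{|S|/2}\E[m\xi_S]z_S.
\]
For odd $m$, only odd $|S|$ contribute. Parseval's identity gives $\E[x_ix_j]=\rho B(m_i,m_j)$ for $i\ne j$, which is the formula for $\Phi$. Conditioning the last display on $y$ gives $\rho Um$, so $|Um_j|\le1/\rho$ and $|H_i|\le1/\rho$. Finally, the derivatives of $\tanh\theta$, of $\sech^2\theta$ and of the entropy are $\sech^2\theta$, $-2\tanh\theta\sech^2\theta$ and $-\theta\sech^2\theta$. These give \eqref{eq:grad} and \eqref{eq:hess}.
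\end{proof}

Let $\|m\|_2^2=\E m^2$ and $c(m)=\E[m\xi]\in\R^K$. Bessel's inequality gives, for odd $m,m'$,
\begin{equation}\label{eq:bessel}
\begin{gathered}
\|c(m)\|\le\|m\|_2,\qquad\|Um-\ip{c(m)}{\xi}\|_2\le\rho^2\|m\|_2,\\
|B(m,m')-\ip{c(m)}{c(m')}|\le\rho^2\|m\|_2\|m'\|_2.
\end{gathered}
\end{equation}

\subsection{Two opposing inequalities}

\begin{lemma}[Response of a linear logit]\label{lem:linear}
Let $\rho\le1/2$ and $R\ge1$. Let $X=\ip\beta\xi=\sum_lb_ly_l$, where $\|\beta\|\le R$ and $|b_l|\le R$ for all $l$. Put
\[
\chi=\E\sech^2X,\qquad\tilde c=c(\tanh X),\qquad\kappa=\rho\sum_lb_l^4=\sum_l\beta_l^2b_l^2.
\]
Then $\chi\ge1/(5R)$, and
\[
\chi\ip{\tilde c}\beta-\|\tilde c\|^2\ge\frac{\kappa}{1575R^5}-2\rho R^2,\qquad\|\tilde c-\chi\beta\|^2\le\frac\kappa3+2\rho R^2.
\]
\end{lemma}

\begin{proof}
We use the Fourier representation
\[
\sech^2x=\int_0^\infty k(t)\cos(tx)\,dt,\qquad k(t)=\frac{t}{\sinh(\pi t/2)},
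\]
in which $\int k=1$ and $\int t^2k=2$. The characteristic function of $X$ is
\[
\phi(t)=\prod_l\big(1-\rho(1-\cos b_lt)\big).
\]
Every factor lies in $[1-2\rho,1]\subseteq[0,1]$. This is where dropout is essential. If $\phi_l$ is the characteristic function of $X-b_ly_l$, then $0\le\phi\le\phi_l\le\phi+2\rho$. On $[0,1/R]$ we have $k\ge2/5$ and $\phi(t)\ge1-R^2t^2/2\ge1/2$. Thus $\chi=\int k\phi\ge1/(5R)$.

Let $F_l(u)=\E\sech^2(u+X-b_ly_l)$. Conditioning on $y_l$ and using symmetry,
\[
\tilde c_l=\sqrt\rho\,\E\tanh(b_l+X-b_ly_l)=\beta_l\chi^{(l)},\qquad
\chi^{(l)}:=\int_0^1F_l(ub_l)\,du=\int_0^\infty k(t)\phi_l(t)\sinc(tb_l)\,dt,
\]
where $\sinc u=\sin(u)/u$. We have $\sech^2(x+u)\ge e^{-2|u|}\sech^2x$ and $F_l(0)=\int k\phi_l\ge\chi$. Therefore
\[
1\ge\chi^{(l)}\ge\chi\int_0^1e^{-2Ru}\,du\ge\frac{\chi}{1+2R}\ge\frac1{15R^2}.
\]

Put $D_l=\int k(t)\phi(t)(1-\sinc(tb_l))\,dt$, so that $|\chi-\chi^{(l)}-D_l|\le2\rho$. We have $0\le1-\sinc u\le u^2/6$ for all $u$, and $1-\sinc u\ge u^2/7$ for $|u|\le1$. Restricting the integral to $[0,1/R]$ for the lower bound gives
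\[
\frac{b_l^2}{105R^3}\le D_l\le\frac{b_l^2}3.
\]
The two remaining claims now follow from $|\chi-\chi^{(l)}|\le1$ and the identities
\[
\chi\ip{\tilde c}\beta-\|\tilde c\|^2=\sum_l\beta_l^2\chi^{(l)}(\chi-\chi^{(l)}),\qquad\|\tilde c-\chi\beta\|^2=\sum_l\beta_l^2(\chi-\chi^{(l)})^2.\qedhere
\]
\end{proof}

For the rest of this appendix, assume \eqref{eq:params}, let $\theta$ be $\delta$-stable, and put $R=1/\tau$. Define
\begin{equation}\label{eq:beta}
c_i=c(m_i),\qquad\beta_i=\frac1{\tau p_i}\sum_jM_{ij}c_j,\qquad X_i=\ip{\beta_i}\xi=\sum_lb_{il}y_l.
\end{equation}
We have $\|c_j\|\le1$ and $|c_{jl}|\le\E|\xi_l|=\sqrt\rho$. Hence $\|\beta_i\|\le R$ and $|b_{il}|\le R$, and Lemma~\ref{lem:linear} applies to $X_i$. Denote its quantities by $\chi_i,\tilde c_i,\kappa_i$, and note that $\tau\le\tau/\chi_i\le5$. Stability and \eqref{eq:bessel} give $\|\theta_i-X_i\|_2\le R(\delta+\rho^2)\le R\zeta$. As $\tanh$ and $\sech^2$ are $1$-Lipschitz,
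\begin{equation}\label{eq:close}
\|m_i-\tanh X_i\|_2\le R\zeta,\qquad\|c_i-\tilde c_i\|\le R\zeta,\qquad|\E\psi_i-\chi_i|\le R\zeta.
\end{equation}

\begin{lemma}[Dual certificate]\label{lem:second}
For any vectors $v_i\in\R^d$ of norm at most $1$,
\[
\sum_{i,j}M_{ij}\ip{v_i}{v_j}\le\sum_ip_i\frac\tau{\chi_i}\|v_i\|^2+O(R^2\zeta).
\]
\end{lemma}

\begin{proof}
Let $\bar\psi_i=\psi_i/\chi_i$. This function is even, $0\le\bar\psi_i\le5R$, and $|\E\bar\psi_i-1|\le5R^2\zeta$. The functions $\xi_l\xi_k$ with $l<k$ and the functions $\xi_l^2-1$ are mutually orthogonal, with squared norms $1$ and $1/\rho-1$ respectively. By Bessel's inequality,
\[
\sum_{l,k}\big(\E[\bar\psi_i(\xi_l\xi_k-\mathbf 1_{l=k})]\big)^2\le\|\bar\psi_i\|_2^2/\rho\le25R^2/\rho.
\]
With $e_l$ the $l$th basis vector, it follows that
\[
\Big(\frac1K\sum_l\|c(\bar\psi_i\xi_l)-e_l\|^2\Big)^{1/2}\le5R^2\zeta+\frac{5R}{\sqrt{\rho K}}\le10R^2\zeta.
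\]
Using \eqref{eq:bessel}, $\|\bar\psi_i\xi_l\|_2\le5R$ and $R^2\zeta\le1$, we obtain
\[
\frac1K\sum_lB(\bar\psi_i\xi_l,\bar\psi_j\xi_l)=1+O(R^2\zeta),\qquad\frac1K\sum_l\E[\bar\psi_i\xi_l^2]=1+O(R^2\zeta).
\]

For a coordinate $r\le d$ and a hub $l$, take the odd direction $g_i=v_{ir}\xi_l/\chi_i$. It satisfies $\E g_i^2\le25R^2v_{ir}^2$. Stability and \eqref{eq:hess} give
\[
\sum_{i,j}M_{ij}v_{ir}v_{jr}B(\bar\psi_i\xi_l,\bar\psi_j\xi_l)\le\sum_ip_iv_{ir}^2\Big(\frac\tau{\chi_i}\E[\bar\psi_i\xi_l^2]+75R^2\delta\Big).
\]
Sum over $r$ and average over $l$.
\end{proof}

\begin{lemma}[Stable logits are spread out]\label{lem:spread}
We have $\sum_ip_i\kappa_i=O(\tau^2)$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:second} with $v_i=c_i$. By \eqref{eq:beta}, its left side equals $\tau\sum_ip_i\ip{c_i}{\beta_i}$. Replacing $c_i$ by $\tilde c_i$ with the help of \eqref{eq:close}, we get
\[
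\sum_ip_i\frac\tau{\chi_i}\big(\chi_i\ip{\tilde c_i}{\beta_i}-\|\tilde c_i\|^2\big)\le O(R^2\zeta).
\]
By Lemma~\ref{lem:linear}, the left side is at least $\sum_ip_i\kappa_i/(1575R^6)-10\rho R^2$. Thus $\sum_ip_i\kappa_i=O(R^8\zeta)=O(\tau^2)$.
\end{proof}

\subsection{Gaussian comparison}\label{app:main}

Fix $\lambda\in[\rho,1]$ and put $\sigma_i=\|\beta_i\|$. Let $(G_i)_{i\in I}$ be centered and jointly Gaussian, with variances $\sigma_i^2$ and covariances $\lambda\ip{\beta_i}{\beta_j}$ for $i\ne j$. Define
\[
\hat\chi_i=\E\sech^2G_i,\qquad u_i=\sqrt{\pi/2}\,\hat\chi_i\beta_i.
\]
These do not depend on $\lambda$. The argument used for $\chi$ in Lemma~\ref{lem:linear} also gives $\hat\chi_i\ge1/(5R)$.

\begin{lemma}\label{lem:lind}
We have $|\chi_i-\hat\chi_i|=O(\kappa_i)$ and, for $i\ne j$,
\[
\big|\E_\lambda[x_ix_j]-\E[\tanh G_i\tanh G_j]\big|=O(\kappa_i+\kappa_j+R\zeta).
\]
\end{lemma}

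\begin{proof}
Under $\E_\lambda$, each $y^i$ has law $\nu_\rho$. By \eqref{eq:pruned} and \eqref{eq:close}, we may replace $m_i,m_j$ by $\tanh X_i,\tanh X_j$ at cost $2R\zeta$.

The vectors $(b_{il}y^i_l,b_{jl}y^j_l)$, $l\le K$, are independent and symmetric. Since $\E_\lambda[y_l^iy_l^j]=\rho\lambda$, their sum has the covariance of $(G_i,G_j)$. Replace them one at a time by independent Gaussian vectors with the same covariances, as in Lindeberg's method. Moments up to order three agree, and the fourth moments of both versions are $O(\rho b_{il}^4+\rho b_{jl}^4)$. The functions $\tanh x\tanh x'$ and $\sech^2x$ have bounded fourth derivatives. Taylor's theorem, summed over $l$, gives both claims.
\end{proof}

\begin{lemma}\label{lem:gauss}
We have $\|u_i\|\le1$ and $(1-\|u_i\|^2)/\hat\chi_i\le3$. There are random unit vectors $v_i$, whose law does not depend on $\lambda$, such that for $i\ne j$,
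\[
\E\ip{v_i}{v_j}=\ip{u_i}{u_j},\qquad\E[\tanh G_i\tanh G_j]=\frac2\pi\E\arcsin\big(\lambda\ip{v_i}{v_j}\big).
\]
\end{lemma}

\begin{proof}
Let $Z$ have the logistic density $\frac12\sech^2$. Then $\E Z^2=\pi^2/12<1$ and $\tanh x=\E\sign(x+Z)$. For $\sigma_i>0$, writing out the Gaussian density gives
\[
\|u_i\|=\E\exp\big(-Z^2/(2\sigma_i^2)\big)\in\big[1-1/(2\sigma_i^2),\,1\big].
\]
If $\sigma_i\ge1$, then $1/\hat\chi_i=\sqrt{\pi/2}\,\sigma_i/\|u_i\|\le3\sigma_i$ and $1-\|u_i\|^2\le\sigma_i^{-2}$. If $\sigma_i<1$, then $1/\hat\chi_i\le3$, because $\hat\chi_i$ is decreasing in $\sigma_i$. This proves the first two claims.

The logistic law is a Gaussian scale mixture: $Z$ is distributed as a standard Gaussian times an independent variable $S>0$ \citep{am74}. Take independent copies $Z_i$ with scales $S_i$, and set
\[
v_i=\frac{(\beta_i,\,S_ie_i)}{\sqrt{\sigma_i^2+S_i^2}}\in\R^K\oplus\R^I.
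\]
The density of $G_i+Z_i$ at $0$ equals both $\hat\chi_i/2$ and $\E(2\pi(\sigma_i^2+S_i^2))^{-1/2}$. So the first block of $v_i$ has mean $u_i$, and independence gives $\E\ip{v_i}{v_j}=\ip{u_i}{u_j}$.

Given the scales, $G_i+Z_i$ and $G_j+Z_j$ are jointly Gaussian with correlation $\lambda\ip{v_i}{v_j}$. By Sheppard's formula, the product of their signs has conditional mean $\frac2\pi\arcsin(\lambda\ip{v_i}{v_j})$. Its unconditional mean is $\E[\tanh G_i\tanh G_j]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We repeatedly use $\sum_j|M_{ij}|\le p_i$. By \eqref{eq:close} and Lemmas~\ref{lem:linear} and~\ref{lem:lind},
\[
\|c_i-\hat\chi_i\beta_i\|=O\big(R\zeta+\sqrt{\kappa_i}+R\sqrt\rho+R\kappa_i\big),\qquad\Big|\frac\tau{\chi_i}-\frac\tau{\hat\chi_i}\Big|=O(R\kappa_i).
\]
By Lemma~\ref{lem:spread} and Jensen's inequality, both quantities have $p$-weighted average $O(\tau)$. Since $\|c_i\|$, $\|u_i\|$ and $\tau\|\beta_i\|$ are at most $1$,
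\begin{align}
\sum_{i,j}M_{ij}\ip{u_i}{u_j}&=\frac\pi2\sum_{i,j}M_{ij}\ip{c_i}{c_j}+O(\tau)\label{eq:uc}\\
&=\frac\pi2\sum_ip_i\ip{c_i}{\tau\beta_i}+O(\tau)=\sum_ip_i\frac\tau{\hat\chi_i}\|u_i\|^2+O(\tau)\nonumber\\
&\ge\sum_ip_i\frac\tau{\chi_i}-O(\tau)\ \ge\ \SDP-O(\tau).\nonumber
\end{align}
The last line uses Lemma~\ref{lem:gauss} and then Lemma~\ref{lem:second}. With the vectors $v_i$ of Lemma~\ref{lem:gauss}, this is the first claim of (b). The second follows from Lemmas~\ref{lem:spread}, \ref{lem:lind} and~\ref{lem:gauss}.

For (a), the chain starting at \eqref{eq:uc}, together with \eqref{eq:bessel}, gives $\pi\Phi(\theta)\ge\SDP-O(\tau)$. It remains to bound $\Phi$ from above. Let $\beta$ be a unit vector and let $\phi$ be the characteristic function of $\ip\beta\xi$. Since $-\log(1-u)\le u/(1-2\rho)$ on $[0,2\rho]$, we have $\phi(t)\ge\exp(-t^2/(2-4\rho))$. So for $|m|\le1$,
\[
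\ip\beta{c(m)}\le\E|\ip\beta\xi|=\frac2\pi\int_0^\infty\frac{1-\phi(t)}{t^2}\,dt\le\sqrt{\frac2{\pi(1-2\rho)}}.
\]
This bounds $\|c(m)\|$. By \eqref{eq:bessel}, every $\theta'$ therefore satisfies $\pi\Phi(\theta')\le\SDP/(1-2\rho)+O(\rho^2)=\SDP+O(\rho)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:conv}}\label{app:conv}

We have $\Phi=\frac1{2\rho}\sum_{i,j}M_{ij}\E[\tanh\theta_i(y^i)\tanh\theta_j(y^j)]$. Both $\tanh$ and the entropy are analytic functions of the logit, with bounded derivatives up to order three. Hence $J$ is analytic, and its gradient and Hessian are Lipschitz with constant $L_J=O(1/\rho)$ in the Euclidean norm. By \eqref{eq:grad},
\begin{equation}\label{eq:partial}
\frac{\partial J}{\partial\theta_i(y)}=2p_i\nu_\rho(y)\psi_i(y)\big(H_i(y)-\tau\theta_i(y)\big).
\end{equation}
Put $D=1/(\rho\tau)$, so that $|H_i/\tau|\le D$.

\begin{proof}[Proof of (a)]
Take $\eta<\min(1,1/L_J)$. By \eqref{eq:partial}, each updated logit is a convex combination of $\theta_i(y)$ and $H_i(y)/\tau$, so the iterates are bounded. Bounded gradient ascent iterates of an analytic function, with this stepsize, converge to a critical point \citep{absil05}. The initializations that converge to a critical point with a positive Hessian eigenvalue form a null set \citep{lee19}. The limit is therefore almost surely $0$-stable.
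\end{proof}

\begin{proof}[Proof of (b)]
Choose an even convex $C^3$ function $\Psi$, with bounded second and third derivatives, such that $\Psi=0$ on $[-D-1,D+1]$ and $\Psi'(D+2)\ge1$. Let $\tilde J=J-\sum\Psi(\theta_i(y))$, where the sum is over all parameters. Its gradient and Hessian are Lipschitz with a constant $\tilde L$ independent of $N$, and $\sup\tilde J-\tilde J(0)\le1$.

For $\epsilon_1\le\tilde L$, Theorem 3 of \citet{jin17} states that perturbed gradient ascent returns, with probability at least $1-\varpi$, a point with
\[
\|\nabla\tilde J\|\le\epsilon_1,\qquad\nabla^2\tilde J\preceq\sqrt{\tilde L\epsilon_1}\,\mathrm{Id}.
\]
It takes $O\big(\tilde L\epsilon_1^{-2}\log^4(d\tilde L/(\epsilon_1^2\varpi))\big)$ steps, where $d\le3^KN$ is the dimension. We take $\epsilon_1=c_1/N^2$ for a small $c_1>0$ independent of $N$.

Suppose $|\theta_i(y)|\ge D+1$. Then \eqref{eq:partial} and $-\Psi'(\theta_i(y))$ both point toward zero, and their sum has magnitude at least
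\[
\min\{1,\ \nu_\rho(y)\,\tau\sech^2(D+2)/N\}>\epsilon_1.
\]
So all returned logits lie in $(-D-1,D+1)$, where $\tilde J=J$. There \eqref{eq:partial} gives
\[
|H_i(y)-\tau\theta_i(y)|\le\frac{N\epsilon_1\cosh^2(D+1)}{\nu_\rho(y)}\le\delta.
\]
Also $\sum_ip_i\E g_i^2\ge\|g\|^2\min_y\nu_\rho(y)/N$, so the Hessian condition holds for small $c_1$. Evaluating all the $H_i$ takes a constant times $N^2$ operations.
\end{proof}

\section{Proofs of Corollary~\ref{cor:ratio}, Theorem~\ref{thm:markov} and Corollary~\ref{cor:ext}}\label{app:cons}

\begin{proof}[Proof of Corollary~\ref{cor:ratio}]
Subtracting constants, assume $\min f_e=0$ for all $e$. Each coefficient of $f_e$ is then at most its mean in absolute value, so $\|f\|\le3f_0\le3\max f$. Let $f'$ be $f$ averaged over uniform actions of the reserved agents. Then $\max f'\ge\max f-\varsigma\|f\|$.

Substitute $a^j=x_0x_j$. In a parity game, $f'$ becomes a nonnegative combination of the functions $1$ and $1\pm x_ix_j$. In general, the combination may also contain functions
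\[
1+\varepsilon x_0x_i+\varepsilon'x_0x_j+\varepsilon\varepsilon'x_ix_j,\qquad\varepsilon,\varepsilon'\in\{\pm1\}.
\]
Let $f'[\Gamma]=f_0+2\Lambda\sum_{i,j}M_{ij}\Gamma_{ij}$ be the result of replacing each $x_ix_j$ by $\Gamma_{ij}$.

For a Gram matrix $\Gamma$ of unit vectors, put $\tilde\Gamma_{ij}=\frac2\pi\arcsin\Gamma_{ij}$. In their analyses of MAX CUT and MAX DICUT, \citet{gw95} prove that
\[
1+\tilde\Gamma_{ij}\ge(0.878\ldots)(1+\Gamma_{ij}),\qquad
1+\tilde\Gamma_{0i}+\tilde\Gamma_{0j}+\tilde\Gamma_{ij}\ge0.796\,(1+\Gamma_{0i}+\Gamma_{0j}+\Gamma_{ij}).
\]
Negating vectors gives the other sign patterns. Hence $f'[\tilde\Gamma]\ge\alpha_*f'[\Gamma]$.

Apply this to the Gram matrix of the vectors in Theorem~\ref{thm:main}(b), with $\lambda=1$. By \eqref{eq:pruned},
\[
\E_1f\ge\E f'[\tilde\Gamma]-O(\tau\Lambda)\ge\alpha_*(f_0+2\Lambda\,\SDP)-O(\tau\Lambda)\ge\alpha_*\max f'-O(\tau\|f\|).
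\]
This is at least $(\alpha_*-O(\tau+\varsigma))\max f$, and the best padding is no worse than a random one. If $\Lambda=0$, then $f'$ is constant and the uniform policy satisfies the same bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:markov}]
Let $\tau$ be a small multiple of $\epsilon$, choose $K,\rho,\delta$ satisfying \eqref{eq:params}, and put $N_0=2(K+2)/\tau$. Then $\varsigma\le\tau$ in every training run. With $\varpi=0.01/(k|\mathcal S|)$, all runs return $\delta$-stable points with probability at least $0.99$. Theorem~\ref{thm:conv}(b) gives the running time.

Let $T_\pi$ be the Bellman operator of $\pi$, and put $\alpha=\alpha_*-\epsilon$. Corollary~\ref{cor:ratio} gives $T_{\pi_{j+1}}V_{\pi_j}\ge\mathcal T_\alpha V_{\pi_j}$. Since $\pi_j$ is itself a candidate, also $T_{\pi_{j+1}}V_{\pi_j}\ge V_{\pi_j}$. By monotonicity of $T_{\pi_{j+1}}$,
\[
V_{\pi_{j+1}}\ge T_{\pi_{j+1}}V_{\pi_j}\ge\mathcal T_\alpha V_{\pi_j}.
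\]
Therefore $V_{\pi_k}\ge\mathcal T_\alpha^kV_{\pi_0}\ge V^*_\alpha-\gamma^k/(1-\gamma)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ext}]
(a) Treat each pair of an agent and an observation as a virtual follower. The reward averaged over observations is a sum of nonnegative pairwise terms in the virtual actions, and parity terms remain parity terms. No term couples two virtual followers of the same agent. So the trained and pruned policies have the same values in the real and virtual games. The maximum of the virtual payoff is the best decentralized value. Apply Corollary~\ref{cor:ratio} with $\varsigma=0$.

(b) Use the same reduction, with the two drawn actions as the private observation. The virtual payoff $F$ has mean $f_0$. By Parseval's identity, the three nonconstant coefficients of a function of two signs have absolute sum at most its range. Hence $\Lambda\le\|F\|\le\Omega$.

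Let $a_*$ maximize $f$. Suppose that each agent $i$ chooses $a^i_*$ when exactly one of its draws equals $a_*^i$, and otherwise chooses at random. Its action then has law $\mathrm{unif}+t(\mathbf 1_{a_*^i}-\mathrm{unif})$ with $t=1/A$. Avoiding $a_*^i$ in the same situation gives $t=-1/A$. The resulting value is $f_0+tD_1+t^2D_2$, for constants with $D_1+D_2=\Delta$. Taking the better sign,
\[
2\Lambda\,\SDP\ge\max F-f_0\ge|D_1|/A+D_2/A^2\ge\Delta/A^2.
\]
Since $|\arcsin u-u|\le(\pi/2-1)|u|^3$, Theorem~\ref{thm:main}(b) and \eqref{eq:pruned} give
\[
\E_\lambda F-f_0\ge\frac{2\lambda\Delta}{\pi A^2}-\Big(1-\frac2\pi\Big)\lambda^3\Omega-O(\tau\Omega).
\]
At $\lambda^2=\Delta/(A^2\Omega)\le1$, the first two terms sum to $(4/\pi-1)\lambda^3\Omega\ge\lambda^3\Omega/4$. Moving $\lambda$ to the nearest multiple of $\rho$ in $[\rho,1]$ costs $O(\rho\Omega)$.
\end{proof}

\section{Proofs of Theorem~\ref{thm:lower} and Proposition~\ref{prop:reliable}}\label{app:lower}

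\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take an even number $L$ of layers, with $9^\ell n$ agents in layer $\ell=1,\dots,L$. Let $\bar a_\ell$ be the average action in layer $\ell$, and define
\[
F(a)=\sum_{k<\ell}\bar a_k\bar a_\ell+5\sum_\ell(-1)^\ell\bar a_\ell,\qquad f=n(F+\|F\|),\qquad\|F\|=\binom L2+5L.
\]
Then $f$ is a sum of nonnegative parity terms, and $F(1,\dots,1)=\binom L2$.

For $i$ in layer $\ell$, put $\vartheta_i=(-1)^\ell\theta_i$, and let $u_\ell^t$ be the layer average of $\tanh\vartheta_i^t$. The update is
\[
\vartheta_i^{t+1}=\vartheta_i^t+\eta_t\sech^2(\vartheta_i^t)\,(h_\ell^t-\tau_t\vartheta_i^t),\qquad h^t_\ell=9^{-\ell}\Big(5+(-1)^\ell\sum_{k\ne\ell}(-1)^ku_k^t\Big).
\]
The right side of the update is nondecreasing in $h_\ell^t$. For fixed $|h_\ell^t|\le1$, it is also nondecreasing in $\vartheta_i^t$, since its derivative is at least $1-\eta_t(1+\tau_t)\ge0$.

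By symmetry, all the $\vartheta_i^0$ have the same law $P_0$. By the Dvoretzky--Kiefer--Wolfowitz inequality \citep{massart90}, with probability at least $1-2Le^{-n/(2L^2)}$, the empirical distribution function of every layer is uniformly within $1/(2L)$ of that of $P_0$. Work on this event. Then every nondecreasing function of $\vartheta^0$ with values in $[-1,1]$ has each layer average within $1/L$ of its $P_0$-mean.

We prove by induction on $t$ that
\begin{equation}\label{eq:alt}
\Big|\sum_\ell(-1)^\ell u_\ell^t\Big|\le3.
\end{equation}
Assume this for all $t'<t$. Then $h_\ell^{t'}\in[9^{-\ell},9^{1-\ell}]$, and so $1\ge h_1^{t'}\ge\dots\ge h_L^{t'}>0$. By the two monotonicity properties, $\vartheta_i^t=\Theta_\ell(\vartheta_i^0)$ for nondecreasing maps $\Theta_1\ge\dots\ge\Theta_L$. The $P_0$-means of $\tanh\Theta_\ell$ form a nonincreasing sequence in $[-1,1]$, so their alternating sum is at most $2$ in absolute value. Each mean is within $1/L$ of $u_\ell^t$. This proves \eqref{eq:alt}.

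The layers act independently, and $\E\bar a_\ell=(-1)^\ell u_\ell^t$. Hence \eqref{eq:alt} gives $\E F\le9/2+5L$ at every iterate. Replacing $\tanh\Theta_\ell$ by $\sign\Theta_\ell$ gives the same bound for the greedy policy, with ties broken uniformly. The ratio to the optimum is therefore at most
\[
\frac{\binom L2+10L+9/2}{2\binom L2+5L}=\frac12+O(1/L).
\]
Choose $L$ large, and then $n$ large.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:reliable}]
Take $K+2$ payoff-irrelevant agents and an even number $n$ of followers. Choose signs $\varepsilon_j$ that sum to zero, and let
\[
F(a)=\sum_{i<j}a^ia^j+2\sum_j\varepsilon_ja^j,\qquad f=F+\|F\|.
\]
Here $\Lambda=\|F\|=\binom n2+2n$. Let $x_0^*=1$ and $x_j^*=\varepsilon_j$. Then $x_j^*(Wx^*)_j=1$ for followers, and $x_0^*(Wx^*)_0=2n$. So $x^*$ is a strict local maximum of $\frac12x^\top Mx$ on $[-1,1]^I$.

Add the entropy bonus, viewed as a function of the means $x_i$. It is at most $\tau\log2$, so for small $\tau$ the sum has a local maximum arbitrarily close to $x^*$. This point is interior, because entropy has infinite slope at the boundary. Write it as $\tanh\vartheta$.

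When $\rho=1$, every input equals $z$, and $J$ is the average over $z$ of this sum evaluated at $\tanh\theta(z)$. The sum is an even function, so $\theta(z)=z_1\vartheta$ is a local maximum of $J$. Under it, and under each of its pruned policies, $\E F=O(n)$ for small $\tau$, because $F(\pm\varepsilon)=O(n)$. In contrast, the logits $\theta_i(z)=Tz_1$ give $\E F\to\binom n2$ as $T\to\infty$. Thus $\Phi(\theta)=O(1/n)$ and $\sup\Phi\ge1/4-O(1/n)$, and the pruned policies have ratio $1/2+O(1/n)$. Take $n$ large.
\end{proof}

\end{document}
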